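\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\adap}{\mathsf{adap}}
\newcommand{\alg}{\mathsf{alg}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\msg}{\mathrm{msg}}
\newcommand{\SMP}{\textsf{SMP}}

\title{Optimal Adaptivity Gaps for\\ Stochastic Probing with Sparse Conflicts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
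Suppose we want to install as many non-interfering transmitters as possible. Each candidate location is usable independently with a known probability. We learn whether it is usable only by surveying it, and all surveys must fit on a short tour. How much do we lose by fixing the tour in advance?

This is a stochastic probing problem, and the loss is its \emph{adaptivity gap}. Bradac, Singla, and Zuzic showed that the gap can be as large as $k$ for the rank function of a $k$-extendible system. In their example, however, an element conflicts with exponentially many others. We ask what happens when every element interacts with at most $\Delta$ others. The known bounds are then either linear in $\Delta$ or grow with the number of elements.

We show that the gap is polylogarithmic in $\Delta$, whatever the number of elements, the number of outcomes of a probe, and the prefix-closed probing constraints. It is $\Theta(\log\Delta/\log\log\Delta)$ for unweighted rank functions, and $\Theta(\log^2\Delta/\log\log\Delta)$ for weighted rank functions and for monotone subadditive functions. We also show that weights increase the gap even when all conflicts are pairwise: for weighted independent sets in graphs it is $\tilde\Omega(\log^{3/2}\Delta)$.
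\end{abstract}

\section{Introduction}

Suppose a network operator wants to install transmitters at some of $n$ candidate locations. A location is usable with a known probability, independently of the others, and only a survey reveals whether it is. The survey crew can travel a limited distance. Afterwards the operator picks a largest set of usable surveyed locations in which no two interfere. The network may be huge, but each location interferes with at most $\Delta$ others.

This is an example of \emph{stochastic probing}~\cite{GN13,GNS16,GNS17}. We probe a sequence of independent random elements, subject to a prefix-closed constraint, and receive a function $f$ of the outcomes. An \emph{adaptive} strategy chooses each probe after seeing the earlier outcomes, and may need an exponentially large decision tree. A \emph{non-adaptive} strategy is just a feasible sequence. The worst-case ratio between their optimal values is the \emph{adaptivity gap}.

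Bradac, Singla, and Zuzic~\cite{BSZ19} introduced the multi-value version of this problem (\SMP) and bounded the gap in terms of how much one element can hurt a solution. For the rank function of a $k$-extendible system, where inserting an element evicts at most $k$ others, they proved that the gap is between $k$ and $2k$, and is $O(k\log k)$ with weights. Our operator faces a $\Delta$-extendible system, so her gap is $O(\Delta)$. Their lower bound does not apply to her, though. In it an element evicts at most $k$ members of any one solution, but is in conflict with $k^{\Theta(k)}$ elements overall. This suggests the following question:
\begin{quote}
\emph{What is the adaptivity gap of stochastic probing when every element interacts with at most $\Delta$ other elements?}
\end{quote}

A second line of work bounds the gap in terms of $n$. Li, Liu, and Zhang~\cite{LLZ25} proved that for Bernoulli elements it is $\Theta(\log n/\log\log n)$ for the unweighted rank function of any downward-closed family, and $O(\log^3 n)$ for subadditive functions. For monotone norms they obtained $O(\log^2 n/\log\log n)$. Rubinstein and Singla~\cite{RS26} gave a lower bound of $\Omega((\log n/\log\log n)^2)$ for weighted rank functions. The upper bounds give nothing for a large sparse instance, where, to our knowledge, no bound sublinear in $\Delta$ was known. We show that $n$ can be replaced by $\Delta$.

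\subsection{Overview of Results}

Fix a graph of maximum degree $\Delta$ on the elements. Roughly, a downward-closed family is \emph{$\Delta$-local} if two feasible sets with no edge between them can always be merged. A function is \emph{$\Delta$-local} if it is additive over such sets (see \S\ref{sec:model}). The independent sets of the graph form a local family. So do the sets that induce a bipartite or a planar subgraph, where a minimal infeasible set can be arbitrarily large. The probing constraints need not be related to the graph in any way.

Our main result, proved in \S\ref{sec:unw}, determines the gap for unweighted rank functions up to a factor of $2+o(1)$.

\begin{restatable}{theorem}{unwMain}\label{thm:unw}
Over prefix-closed constraints, the adaptivity gap of \SMP{} for unweighted rank functions of $\Delta$-local families lies between $(1-o(1))\frac{\ln\Delta}{\ln\ln\Delta}$ and $(2+o(1))\frac{\ln\Delta}{\ln\ln\Delta}$.
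\end{restatable}

Thus an unweighted gap of $\Omega(k)$ requires degree $k^{\Omega(k)}$, and the density of the example in~\cite{BSZ19} is unavoidable. For instance, packing sets of size $k$ is a $k$-extendible problem. If each point lies in $\mathrm{poly}(k)$ sets, the upper bound on its gap drops from $O(k)$ to $O(\log k/\log\log k)$. We also show that maximum degree cannot be replaced by degeneracy, for which the gap is polynomial.

In \S\ref{sec:sub} we show that weights cost one more logarithm, and that general subadditive functions cost nothing further.

\begin{restatable}{theorem}{subMain}\label{thm:sub}
Over prefix-closed constraints, the adaptivity gap of \SMP{} for $\Delta$-local monotone subadditive functions is $\Theta(\log^2\Delta/\log\log\Delta)$. The lower bound holds already for weighted rank functions.
\end{restatable}

Every function is local for the complete graph, so these theorems include bounds in terms of $n$ as the case $\Delta=n-1$.

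Finally, \S\ref{sec:graph} returns to the opening application, where elements are Bernoulli and conflicts are pairwise. Following the original model of~\cite{GN13}, call a strategy \emph{committed} if it must keep every active element that it finds. Rubinstein and Singla note that their lower bound survives this restriction. Conflict graphs behave differently.

\begin{restatable}{theorem}{graphMain}\label{thm:graph}
For maximum weight independent set in graphs of maximum degree $\Delta$ with Bernoulli vertices, the adaptivity gap is $\Omega((\log\Delta/\log\log\Delta)^{3/2})$. In contrast, a committed adaptive strategy beats the best non-adaptive strategy by a factor of at most $O(\log\Delta)$.
\end{restatable}

For weighted conflict graphs the exponent of $\log\Delta$ is therefore between $3/2$ and $2$. We leave its value open.

\subsection{Techniques and Challenges}

\noindent\textbf{Unweighted Rank Functions:} One might try to cut the graph into pieces of size $\mathrm{poly}(\Delta)$ and apply~\cite{LLZ25} to each. In a good expander this discards all but a $\Delta^{-\Omega(1)}$ fraction of the elements, so we have to argue about the whole graph at once.

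As in~\cite{GNS16,GNS17,BSZ19}, our non-adaptive strategy follows the decision tree on virtual outcomes and probes the resulting path. We scan this path from the leaf to the root and build a set $B$ of true outcomes. An outcome is \emph{free} if adding it to $B$ does not shrink the best completion of $B$ by earlier virtual outcomes, and we take every true outcome that is free. The value of the adaptive strategy is then at most the number of free virtual outcomes. True and virtual outcomes have the same distribution, but $B$ comes from the future of the path and can overfit to the virtual ones. The leaf-to-root scan is due to~\cite{LLZ25}, and greedy selection against the optimum of a sample goes back to Rubinstein~\cite{Rub16}. Both control the overfitting by a union bound over the $n^{|B|}$ choices of $B$, which is the source of their $\log n$.

Our main idea is to guess $B$ only where it matters. The guess is a random set $W$ containing each element with probability $1/\mathrm{poly}(\Delta)$. It is wrong almost everywhere, and is typically not even feasible. We only ask that it agree with $B$ around $B$ and around the useful virtual outcomes. This costs $O(\log\Delta)$ bits per element of $B$, and a small amount per useful outcome. By locality, a step is affected only by the connected components of the guess that touch what has been seen so far. The wrong parts of $W$ therefore corrupt a negligible fraction of the steps. We combine the guesses by a change of measure, as in PAC-Bayesian bounds~\cite{McA99}.

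\medskip\noindent\textbf{Subadditive Functions:} Uniform item prices, as in~\cite{Dob07,BBM08}, turn a subadditive function into one unweighted rank function per price. This transformation preserves locality. Solutions for prices that differ by a factor of about $2\Delta$ can then be merged, in the spirit of the weight buckets of~\cite{BSZ19}. For the lower bound we combine the layered construction of~\cite{RS26} with a dyadic code that Zhang~\cite{Zha26} used for prophet inequalities.

\medskip\noindent\textbf{Conflict Graphs:} In that lower bound many light elements jointly rule out a heavy one, which a single edge cannot express. For graphs we instead run many copies of the tree example of~\cite{GNS17,BSZ19} and keep one whose whole path is active, as in the disjoint-groups example of~\cite{BIK07}. A light element now only has to check the \emph{name} of the lucky copy, and an edge can do this. The copy is chosen in hindsight, and the second half of Theorem~\ref{thm:graph} shows that committed strategies cannot achieve the same gap.

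\subsection{Further Related Work}

For monotone submodular functions the adaptivity gap is $e/(e-1)$ under a matroid constraint~\cite{AN16}. Under prefix-closed constraints it was bounded by $3$ in~\cite{GNS17} and shown to equal $2$ in~\cite{BSZ19}. Gaps for special classes of norms appear in~\cite{PRS23,KMS24}. For prophet and secretary problems under general downward-closed constraints, see~\cite{BIK07,Rub16,RS26,Zha26}.

\section{Stochastic Probing with Local Objectives}\label{sec:model}

We recall the \SMP{} model of~\cite{BSZ19} and then define locality.

\subsection{Strategies and Adaptivity Gaps}

Each element $v$ of a finite universe $V$ independently draws a \emph{type} $X_v$ from a distribution $\calD_v$ on a finite set $T_v$. The sets $T_v$ are disjoint, and $T$ is their union. We write $\vX_S=\{X_v: v\in S\}$. Probing $S$ earns $f(\vX_S)$, where $f:2^T\to\mathbb{R}_{\ge0}$ is monotone and $f(\emptyset)=0$. In the \emph{Bernoulli} case an element is active or inactive, and inactive elements contribute nothing.

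An adaptive strategy is a decision tree $\T$ whose root-leaf paths are sequences of distinct elements from a given prefix-closed family. Let $S=S(\vX)$ be the set that it probes. A non-adaptive strategy is a single sequence from the family. The \emph{adaptivity gap} of a class of instances is the supremum of the ratio between the best adaptive and the best non-adaptive expected value.

\begin{defn}[Random walk strategy~\cite{GNS16,BSZ19}]
Let $\vX'$ be an independent copy of $\vX$, and put
\[
\adap(\T,f)=\E\big[f(\vX_{S(\vX)})\big],\qquad \alg(\T,f)=\E\big[f(\vX'_{S(\vX)})\big].
\]
\end{defn}

Since $\alg(\T,f)$ is an average of values of non-adaptive strategies, any upper bound on $\adap/\alg$ bounds the adaptivity gap.

\subsection{Local Families and Local Functions}

Let $G$ be a graph on $V$ of maximum degree at most $\Delta$. For $U\subseteq V$, let $N[U]$ consist of $U$ and its neighbors. Two sets $A,A'\subseteq T$ are \emph{separated} if, whenever $A$ contains a type of $u$ and $A'$ contains a type of $v$, the elements $u$ and $v$ are distinct and non-adjacent.

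\begin{defn}[Locality]
A nonempty downward-closed family $\calF\subseteq 2^T$ is \emph{$\Delta$-local} if, for some such $G$, the union of any two separated members of $\calF$ is in $\calF$. A function $f$ is \emph{$\Delta$-local} if, for some such $G$, we have $f(A\cup A')=f(A)+f(A')$ for all separated $A,A'$.
\end{defn}

Given non-negative weights $w$ on $T$, the \emph{weighted rank function} of $\calF$ is $f(A)=\max\{w(J): J\subseteq A,\ J\in\calF\}$. It is \emph{unweighted} if all weights are $1$. A weighted rank function is monotone and \emph{subadditive}, meaning that $f(A\cup A')\le f(A)+f(A')$. It is $\Delta$-local whenever $\calF$ is. Note that $G$ is a graph on elements, so $\Delta$ does not limit the number of types.

\section{Adaptivity Gaps for an Unweighted Local Rank Function}\label{sec:unw}

This section proves our main theorem. The upper bound is in \S\ref{sec:unwUpper} and the lower bound is in \S\ref{sec:unwLower}.
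\unwMain*

\subsection{Upper Bound of $(2+o(1))\ln\Delta/\ln\ln\Delta$}\label{sec:unwUpper}

The upper bound follows from the next theorem with $\lambda=\ln(\ln\Delta/\ln\ln\Delta)$.

\begin{theorem}\label{thm:explicit}
Let $f$ be the unweighted rank function of a $\Delta$-local family $\calF$. For every strategy $\T$ and every $\lambda>1$,
\[
\adap(\T,f)\le\frac{e^\lambda+\lambda+1+2\ln(\Delta+1)}{\lambda-1}\cdot\alg(\T,f).
\]
\end{theorem}

Let $v_1,\dots,v_\tau$ be the elements that $\T$ probes on $\vX$. Write $S_t=\{v_1,\dots,v_t\}$, $x_t=X_{v_t}$, and $x'_t=X'_{v_t}$. Call a type $y$ \emph{live} if $\{y\}\in\calF$. Let $p_v$ be the probability that $X_v$ is live, and let $L=\{v_t: x_t\text{ is live}\}$. We have
\begin{equation}\label{eq:live}
\E\Big[\sum_{t}p_{v_t}\Big]=\E|L|\le(\Delta+1)\cdot\adap(\T,f).
\end{equation}
The equality holds because $x_t\sim\calD_{v_t}$ given the earlier outcomes. For the inequality, $L$ contains at least $|L|/(\Delta+1)$ pairwise non-adjacent elements, and by locality their types form a member of $\calF$.

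\begin{defn}[Free types]
For $0\le t\le\tau$ and $C\subseteq V\setminus S_t$ with $\vX'_C\in\calF$, let
\[
\opt_t(C)=\max\big\{|J| : J\subseteq\{x_1,\dots,x_t\},\ J\cup\vX'_C\in\calF\big\}.
\]
For $t\ge1$, a type $y\in T_{v_t}$ is \emph{free} for $C$ if some $J\subseteq\{x_1,\dots,x_{t-1}\}$ of size $\opt_{t-1}(C)$ satisfies $J\cup\vX'_C\cup\{y\}\in\calF$. Let $\Phi_t(C)$ be the set of free types. If $\vX'_C\notin\calF$, put $\Phi_t(C)=\emptyset$.
\end{defn}

Free types are live. Moreover, $\Phi_t(C)$ is determined by $x_1,\dots,x_{t-1}$, $C$, and $\vX'_C$.

The \emph{backward greedy procedure} starts with $B_\tau=\emptyset$. For $t=\tau,\dots,1$, it sets $B_{t-1}=B_t\cup\{v_t\}$ if $x'_t\in\Phi_t(B_t)$, and $B_{t-1}=B_t$ otherwise. Its output is $B=B_0$, so that $B_t=B\setminus S_t$. Define
\[
q_t=\calD_{v_t}\big(\Phi_t(B_t)\big),\qquad R=\sum_t\one\big[x_t\in\Phi_t(B_t)\big].
\]

\begin{lemma}\label{lem:greedy}
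We have (a) $|B|\le f(\vX'_S)$, (b) $f(\vX_S)\le R$, and (c) $\E[\sum_t q_t]=\E|B|$.
\end{lemma}

\begin{proof}
Only free types are added, so $\vX'_{B_t}\in\calF$ for every $t$. This gives (a).

For (b), we claim that
\begin{equation}\label{eq:telescope}
\opt_{t-1}(B_{t-1})=\opt_{t-1}(B_t)\qquad\text{and}\qquad
\opt_t(B_t)\le\opt_{t-1}(B_t)+\one\big[x_t\in\Phi_t(B_t)\big].
\end{equation}
The equality holds because $v_t$ is added only when $x'_t$ is free. For the inequality, suppose $\opt_t(B_t)>\opt_{t-1}(B_t)$. A set $J$ attaining $\opt_t(B_t)$ must then contain $x_t$. The set $J\setminus\{x_t\}$ has size exactly $\opt_{t-1}(B_t)$ and shows that $x_t$ is free. Summing Eq.~\eqref{eq:telescope} over $t$ proves (b), since $\opt_\tau(\emptyset)=f(\vX_S)$ and $\opt_0(B)=0$.

For (c), condition on $\vX$, which fixes the path. Then $B_t$ and $\Phi_t(B_t)$ are functions of $x'_{t+1},\dots,x'_\tau$, and so are independent of $x'_t$. Hence $\Pr[v_t\in B\mid\vX]=\E[q_t\mid\vX]$.
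\end{proof}

The argument for (c) does not apply to $R$, because $B_t$ depends on $x_t$ through the rest of the path. The following lemma bounds the effect of this dependence.

\begin{lemma}\label{lem:overfit}
For every $\lambda>0$,
\[
\lambda\cdot\E[R]\le\big(e^\lambda+\lambda+1+2\ln(\Delta+1)\big)\cdot\E|B|+\frac{\E|L|}{\Delta+1}.
\]
\end{lemma}

We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
By Lemma~\ref{lem:greedy}, $\E[R]\ge\adap(\T,f)$ and $\E|B|\le\alg(\T,f)$. By Eq.~\eqref{eq:live}, the last term in Lemma~\ref{lem:overfit} is at most $\adap(\T,f)$. Rearranging gives the bound.
\end{proof}

To prove Lemma~\ref{lem:overfit}, we identify the part of $C$ on which $\Phi_t(C)$ depends. Let $P_t=(L\cap S_{t-1})\cup\{v_t\}$. For $C\subseteq V\setminus S_t$, let $C^{(t)}$ be the union of the connected components of $G[C]$ that contain a neighbor of $P_t$.

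\begin{claim}\label{claim:local}
If $\vX'_C\in\calF$, then $\Phi_t(C)=\Phi_t(C^{(t)})$.
\end{claim}

\begin{proof}
Let $y\in T_{v_t}$ and $J\subseteq\{x_1,\dots,x_{t-1},y\}$. It suffices to show that $J\cup\vX'_C\in\calF$ if and only if $J\cup\vX'_{C^{(t)}}\in\calF$. The forward direction is downward closure. For the converse, the types in $J$ are live, so they belong to elements of $P_t$. The set $C\setminus C^{(t)}$ is disjoint from $P_t\cup C^{(t)}$ and has no neighbor in it. Thus $\vX'_{C\setminus C^{(t)}}$ and $J\cup\vX'_{C^{(t)}}$ are separated members of $\calF$, and their union is in $\calF$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overfit}]
For any set $W\subseteq V$, feasible or not, define
\[
\Psi_t^W=\Phi_t\big((W\setminus S_t)^{(t)}\big),\qquad
Z^W=\sum_t\Big(\lambda\cdot\one[x_t\in\Psi^W_t]-(e^\lambda-1)\cdot\calD_{v_t}(\Psi_t^W)\Big).
\]
Fix $W$ and $\vX'$. The event $\{t\le\tau\}$, the element $v_t$, and the set $\Psi^W_t$ are then determined by $x_1,\dots,x_{t-1}$. Since $1+(e^\lambda-1)q\le\exp((e^\lambda-1)q)$, the exponentials of the partial sums of $Z^W$ form a supermartingale. Therefore
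\begin{equation}\label{eq:mgf}
\E\big[\exp(Z^W)\big]\le1\qquad\text{for every fixed }W.
\end{equation}

Now let $W$ contain each element with probability $\theta=e^{-\lambda}/(2(\Delta+1)^2)$, independently of each other and of $\vX,\vX'$. Put $U=B\cup L$ and consider the event
\[
\calE=\big\{W\cap N[U]=B\big\},\qquad \pi=\Pr[\calE\mid\vX,\vX']=\theta^{|B|}(1-\theta)^{|N[U]|-|B|}.
\]
Let $\bar Z=\E_W[Z^W\mid\calE,\vX,\vX']$. By Eq.~\eqref{eq:mgf} and two applications of Jensen's inequality,
\[
1\ge\E\big[\one_\calE\cdot\exp(Z^W)\big]\ge\E\big[\pi\cdot\exp(\bar Z)\big]\ge\exp\big(\E[\bar Z+\ln\pi]\big).
\]
Using $|N[U]|\le(\Delta+1)(|B|+|L|)$ and $-\ln(1-\theta)\le2\theta$, we obtain
\begin{equation}\label{eq:Zupper}
\E[\bar Z]\le\ln(1/\theta)\cdot\E|B|+2\theta(\Delta+1)\big(\E|B|+\E|L|\big).
\end{equation}

Next we bound $\bar Z$ from below. Fix $\vX,\vX'$ and assume $\calE$. Call step $t$ \emph{clean} if every neighbor of $v_t$ in $W$ belongs to $B$. By $\calE$, the set $B$ is a union of components of $G[W]$. Hence $B_t$ is a union of components of $G[W\setminus S_t]$. If $t$ is clean, then every neighbor of $P_t$ in $W$ belongs to $B$, because $P_t\setminus\{v_t\}\subseteq U$. It follows that $(W\setminus S_t)^{(t)}=B_t^{(t)}$, and Claim~\ref{claim:local} gives
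\[
\Psi^W_t=\Phi_t(B_t)\qquad\text{for every clean step }t.
\]

If $x_t$ is live, then $v_t\in U$ and $t$ is clean. If $x_t$ is not live, it lies in neither $\Psi^W_t$ nor $\Phi_t(B_t)$. Thus $\sum_t\one[x_t\in\Psi_t^W]=R$ on $\calE$.

Conditioned on $\calE$, each element outside $N[U]$ still lies in $W$ with probability $\theta$. So a step fails to be clean with probability at most $\Delta\theta$, and in that case we use $\calD_{v_t}(\Psi_t^W)\le p_{v_t}$. This gives
\[
\bar Z\ge\lambda R-(e^\lambda-1)\sum_t\big(q_t+\Delta\theta\cdot p_{v_t}\big).
\]
Take expectations and apply Lemma~\ref{lem:greedy}(c), the equality in Eq.~\eqref{eq:live}, and Eq.~\eqref{eq:Zupper}:
\[
\lambda\cdot\E[R]\le\big(e^\lambda-1+\ln(1/\theta)+2\theta(\Delta+1)\big)\cdot\E|B|+\theta(\Delta+1)(e^\lambda+1)\cdot\E|L|.
\]
Our choice of $\theta$ satisfies $\ln(1/\theta)\le\lambda+1+2\ln(\Delta+1)$, $2\theta(\Delta+1)\le1$, and $\theta(\Delta+1)(e^\lambda+1)\le1/(\Delta+1)$. The lemma follows.
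\end{proof}

\subsection{Lower Bounds}\label{sec:unwLower}

All lower bounds in this paper are Bernoulli and follow one convention. We describe an adaptive strategy, and allow exactly the probing sequences that it can produce, together with their prefixes. By monotonicity, we may assume that a non-adaptive strategy is a complete such sequence.

They also share a building block, which is the tree example of~\cite{GNS17,BSZ19}. Take a complete $b$-ary tree of depth $d$ whose non-root nodes are elements, each active with probability $p$. A \emph{descent} starts at the root and makes $d$ rounds. In each round it probes all children of the current node and moves to the first active child, or to the first child if none is active. The $d$ nodes that it moves to form its \emph{spine}. Two nodes are \emph{comparable} if one is an ancestor of the other. We will use repeatedly that the probed nodes off the spine are pairwise incomparable.

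\paragraph{Example:} Let $b=\lceil d\ln^2d\rceil$ and $p=1/(d\ln d)$. The graph $G$ joins incomparable nodes, and $f$ is the size of a largest active independent set. The adaptive strategy is a single descent.

\paragraph{Analysis:} The spine is independent, so the adaptive value is at least $d(1-(1-p)^b)\ge d-1$. A non-adaptive strategy gets at most one node off its spine, and $dp$ nodes on it in expectation. Its value is at most $1+1/\ln d$. The graph has fewer than $2b^d$ vertices, and the largest $d$ with $2b^d\le\Delta$ is $(1-o(1))\ln\Delta/\ln\ln\Delta$. This completes the proof of Theorem~\ref{thm:unw}.

\subsubsection*{Lower Bound of $\tilde\Omega(\sqrt\kappa)$ for degeneracy $\kappa$}

Thin out $G$ by joining each node only to its siblings and to the siblings of its ancestors. Every spine is still independent, and the probed nodes off a spine still form a clique. The gap therefore remains $(1-o(1))d$. When the nodes are ordered by depth, each has at most $\kappa=db=O(d^2\ln^2d)$ earlier neighbors. Hence $\kappa$-degenerate conflict graphs can have gap $\Omega(\sqrt\kappa/\log\kappa)$.

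\section{Adaptivity Gaps for a Local Subadditive Function}\label{sec:sub}

In \S\ref{sec:subUpper} we reduce subadditive functions to the unweighted case, and in \S\ref{sec:subLower} we show that the loss in this reduction is necessary.
\subMain*

\subsection{Reducing Subadditive to Unweighted Functions by Losing $O(\log\Delta)$}\label{sec:subUpper}

Let $f$ be monotone, subadditive, and $\Delta$-local. For a price $z>0$, define
\[
\calF_z=\big\{A\subseteq T: f(A')\ge z|A'|\text{ for all }A'\subseteq A\big\}.
\]
This family is downward-closed. It is $\Delta$-local because $f$ is additive over separated sets. Let $r_z$ be its unweighted rank function.

\begin{lemma}\label{lem:sandwich}
If $A\subseteq T$ contains at most one type of each element, then
\[
f(A)\le\int_0^\infty r_z(A)\,dz\le2\ln(2\Delta+3)\cdot f(A).
\]
\end{lemma}

The lemma implies the upper bound in Theorem~\ref{thm:sub}. Let $\gamma=O(\log\Delta/\log\log\Delta)$ be the factor from Theorem~\ref{thm:explicit}. The random walk strategy does not depend on $z$, so
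\[
\adap(\T,f)\le\int_0^\infty\adap(\T,r_z)\,dz\le\gamma\int_0^\infty\alg(\T,r_z)\,dz\le2\gamma\ln(2\Delta+3)\cdot\alg(\T,f).
\]

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
Let $u(z)=\max_{J\subseteq A}\,(f(J)-z|J|)$, and let $J_z$ attain the maximum. For $A'\subseteq J_z$, subadditivity and optimality give
\[
f(A')\ge f(J_z)-f(J_z\setminus A')\ge z|A'|.
\]
Hence $J_z\in\calF_z$. The function $u$ is continuous and piecewise linear, with slope $-|J_z|$ away from its breakpoints. It equals $f(A)$ at $0$ and vanishes for large $z$. Therefore $f(A)=\int_0^\infty|J_z|\,dz\le\int_0^\infty r_z(A)\,dz$.

For the second inequality, let $\rho=2\Delta+3$. Fix $z\in[1,\rho)$ and an integer $j_0$. For $j\ge j_0$, put $z_j=z\rho^j$ and let $A_j$ be a largest subset of $A$ in $\calF_{z_j}$. Only finitely many $A_j$ are nonempty. Let $A'_j$ consist of the types in $A_j$ that are separated from $\bigcup_{i>j}A_i$. The sets $A'_j$ are pairwise separated, and $|A'_j|\ge|A_j|-(\Delta+1)\sum_{i>j}|A_i|$. Since $\sum_{j<i}z_j\le z_i/(\rho-1)$,
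\[
f(A)\ge\sum_jf(A'_j)\ge\sum_jz_j|A'_j|\ge\Big(1-\frac{\Delta+1}{\rho-1}\Big)\sum_jz_j|A_j|=\frac12\sum_{j\ge j_0}z_j\,r_{z_j}(A).
\]
Letting $j_0\to-\infty$, we conclude that
\[
\int_0^\infty r_z(A)\,dz=\int_1^\rho\sum_{j\in\mathbb Z}z\rho^j\,r_{z\rho^j}(A)\,\frac{dz}{z}\le2\ln\rho\cdot f(A).\qedhere
\]
\end{proof}

\subsection{Lower Bound of $\Omega(\log^2\Delta/\log\log\Delta)$}\label{sec:subLower}

We take $G$ to be complete, so it suffices to give an instance with at most $\Delta$ elements. The layering follows~\cite{RS26}, and the code has the dyadic distance profile of~\cite{Zha26}.

\paragraph{Example:} Let $h=2^m$. We use trees with $b=h^2$, $d=\lfloor h/(2m)\rfloor$, and $p=1/h^2$. Such a tree has at most $2^h$ leaves, which we name by $h$-bit strings. A \emph{site} is a string $\sigma$ of fewer than $h$ digits in base $16$. The sites form a $16$-ary tree, and site $\sigma$ has weight $16^{-|\sigma|}$. An \emph{assignment} $\varphi$ gives each site a leaf.

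The \emph{message} $\msg(\sigma,\varphi)$ has one symbol for each $i\ge0$ with $2^i\le|\sigma|$, computed as follows. List the leaves assigned to the ancestors of $\sigma$ at distances $2^i,\dots,2^{i+1}-1$, writing zeros for ancestors that do not exist. Cut these $2^ih$ bits into $4^i$ equal blocks. Read the blocks as the coefficients of a polynomial of degree less than $4^i$ over the field of size $2^{h/2^i+4i}$. The symbol is the value of this polynomial at the point named by the last $i$ digits of $\sigma$. A message has at most $2h+2m^2$ bits.

For every site and every possible message we create a copy of the tree, whose elements carry the weight of the site. This makes $2^{O(h)}$ elements. Let $F_\varphi$ contain, for every site $\sigma$, the path to the leaf $\varphi(\sigma)$ in the copy $(\sigma,\msg(\sigma,\varphi))$. The objective is the largest weight of active probed elements inside a single $F_\varphi$.

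The adaptive strategy builds an assignment $\varphi$ from the top down. When it reaches $\sigma$, the message is already determined. It runs a descent in the copy $(\sigma,\msg(\sigma,\varphi))$ and lets $\varphi(\sigma)$ be the leaf reached.

\paragraph{Analysis:} We need one property of the messages.

\begin{claim}\label{claim:code}
Suppose $\varphi(\sigma)\ne\varphi'(\sigma)$ and $2^i\le\ell<2^{i+1}$. At most a $4^{-i}$ fraction of the sites at distance $\ell$ below $\sigma$ get the same message under $\varphi$ and $\varphi'$.
\end{claim}

\begin{proof}
Split these sites into groups of $16^i$ that differ only in their last $i$ digits. Since $i\le2^i$, the sites of a group share their $i$-th polynomial under $\varphi$, and likewise under $\varphi'$. The two polynomials differ because they record the leaf of $\sigma$. So they agree on fewer than $4^i$ of the $16^i$ points.
\end{proof}

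Each of the $h$ levels of sites has total weight $1$, so the adaptive value is at least $(1-1/e)hd$.

A non-adaptive strategy corresponds to a fixed $\varphi$. Its active spine elements have expected weight $hdp\le1$. Now consider any $F_{\varphi'}$. At each site it contains at most one probed element off the spine. It contains one only if $\varphi$ and $\varphi'$ give that site different leaves and the same message. Every such site is equal to or below a topmost site $\sigma$ with $\varphi(\sigma)\ne\varphi'(\sigma)$. By Claim~\ref{claim:code}, the contribution from $\sigma$ and below is at most
\[
16^{-|\sigma|}\Big(1+\sum_{i\ge0}2^i\cdot4^{-i}\Big)=3\cdot16^{-|\sigma|}.
\]
The topmost sites form an antichain, so their weights sum to at most $1$. The non-adaptive value is therefore at most $4$, and the gap is $\Omega(h^2/\log h)$. Taking $h=\Theta(\log\Delta)$ completes the proof of Theorem~\ref{thm:sub}.

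\section{Adaptivity Gaps for a Weighted Conflict Graph}\label{sec:graph}

In this section each vertex $v$ of $G$ has a weight $w_v$ and is active with probability $p_v$. The objective $f$ is the maximum weight of an independent set of active probed vertices. A committed strategy is one that never probes a neighbor of a vertex that it has found active.
\graphMain*

\subsection{Upper Bound of $O(\log\Delta)$ for Committed Strategies}

We show that a typical probed vertex has only $O(\log\Delta)$ earlier neighbors of significant weight that are active in $\vX'$. Sampling then removes these conflicts.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:graph}]
For a committed strategy $\T$ we have $\adap(\T,f)=\sum_vw_vp_v\Pr[v\in S]$. Let $H(v)$ be the set of neighbors $u$ of $v$ with $w_u\ge w_v/(2\Delta)$. The \emph{load} of $v$ is the sum of $p_u$ over the vertices $u\in H(v)$ probed so far. Call $v$ \emph{crowded} if it is probed at a time when its load exceeds $\lambda=2+\ln(4\Delta^2)$.

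For $v$ to be crowded, its load must first reach $1$, at which time it is below $2$. By Markov's inequality this has probability at most $\sum_{u\in H(v)}p_u\Pr[u\in S]$. The load must then grow by more than $\lambda-2$ while no vertex of $H(v)$ is found active. This has conditional probability at most $e^{2-\lambda}$. Indeed, $(1-p)e^p\le1$ implies that $\exp(\text{growth})\cdot\one[\text{none found active}]$ is a supermartingale. Each $u$ lies in at most $\Delta$ sets $H(v)$, each with $w_v\le2\Delta w_u$. Hence
\[
\sum_vw_vp_v\Pr[v\text{ is crowded}]\le e^{2-\lambda}\cdot2\Delta^2\cdot\adap(\T,f)=\tfrac12\adap(\T,f).
\]

Form a set $Y$ by keeping each uncrowded vertex of $S$ that is active in $\vX'$ independently with probability $1/(2\lambda)$. Then $\E[w(Y)]\ge\adap(\T,f)/(4\lambda)$. Let $Y'$ consist of those $v\in Y$ for which no vertex of $H(v)\cap Y$ is probed before $v$. Given $\vX$ and $v\in Y$, a union bound shows that $v\in Y'$ with probability at least $1/2$. Every edge inside $Y'$ joins some $v$ to an earlier vertex of weight below $w_v/(2\Delta)$. Deleting these earlier endpoints costs at most $w(Y')/2$ and leaves an independent set. Thus $\alg(\T,f)\ge\adap(\T,f)/(16\lambda)$.
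\end{proof}

\subsection{Lower Bound of $\Omega((\log\Delta/\log\log\Delta)^{3/2})$}

\paragraph{Example:} Fix $d\ge2$ and a prime $q$ with $2d^3\le q\le4d^3$. A \emph{color} is a polynomial of degree less than $d$ over $\mathbb F_q$, so there are $b=q^d$ colors. We use $b$-ary trees of depth $d$ with $p=1/(d^3b)$. A \emph{site} is now a sequence $\sigma$ of fewer than $d^2$ pairs from $\mathbb F_q^2$. We write $\sigma\cdot(a,s)$ for $\sigma$ with the pair $(a,s)$ appended.

There is a vertex $(\sigma,c,u)$ of weight $q^{-|\sigma|}$ for every site $\sigma$, color $c$, and non-root tree node $u$. The graph has two kinds of edges.
\begin{enumerate}
\item Distinct vertices $(\sigma,c,u)$ and $(\sigma,c',u')$ of the same site are adjacent, unless $c=c'$ and $u,u'$ are comparable.
\item For all $a$ and all $s\ne c(a)$, the vertex $(\sigma,c,u)$ is adjacent to every vertex whose site has $\sigma\cdot(a,s)$ as a prefix.
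\end{enumerate}
The number of vertices is at most $q^{2d^2}\cdot b\cdot2b^d=2^{O(d^2\log d)}$.

The adaptive strategy starts at the empty site. At a site $\sigma$ it runs one descent for each color. A color is \emph{lucky} if its whole spine is active. Let $c_\sigma$ be the first lucky color, or the zero polynomial if there is none. Unless $\sigma$ has maximum length, the strategy then recursively visits the $q$ \emph{children} $\sigma\cdot(a,c_\sigma(a))$, for $a\in\mathbb F_q$.

\paragraph{Analysis:} The visited sites of each length have total weight $1$. A round of a descent finds an active child with probability at least $1-e^{-1/d^3}\ge1/(2d^3)\ge1/q$. So each color is lucky with probability at least $q^{-d}=1/b$, independently of the others. A visited site therefore has a lucky color with probability at least $1-1/e$. The spines of the colors $c_\sigma$, taken over all visited sites, form an independent set. The adaptive value is thus at least $(1-1/e)d^3$.

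A non-adaptive strategy fixes the visited sites, the colors $c_\sigma$, and all spines. Call a probed vertex at $\sigma$ \emph{special} if it has color $c_\sigma$ or lies on the spine of its color. A visited site has at most $2bd$ special vertices. Hence the expected weight of all active special vertices is at most $d^2\cdot2bd\cdot p=2$.

Let $I$ be any independent set of probed vertices. At each site it uses one color and pairwise comparable nodes, so it has at most one non-special vertex there. For a visited site $\sigma$, let $g(\sigma)$ be $q^{|\sigma|}$ times the weight of the non-special vertices of $I$ at $\sigma$ and below. We show that $g(\sigma)\le2$, by induction from the longest sites, where $g(\sigma)\le1$.

If $I$ has no non-special vertex at $\sigma$, then $g(\sigma)$ is the average of $g$ over the $q$ children. Otherwise $I$ has a vertex at $\sigma$ of some color $c\ne c_\sigma$. By the edges of the second kind, $I$ then avoids the whole subtree of every child with $c(a)\ne c_\sigma(a)$. The two polynomials agree on fewer than $d\le q/2$ points, so $g(\sigma)\le1+\frac12\cdot2=2$.

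The non-adaptive value is therefore at most $2+2=4$, and the gap is $\Omega(d^3)$. We can choose $d^2=\Theta(\log\Delta/\log\log\Delta)$ so that the graph has at most $\Delta$ vertices. This completes the proof of Theorem~\ref{thm:graph}.

\end{document}
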